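# On Graph-Free Identification of Causal Effects via an Anchor Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification formulas, such as the back-door and front-door formulas, depend on the causal graph, and the graph is rarely known. We show that an instrument can remove this dependence. For a single treatment, one closed formula gives the post-intervention distribution of the recorded variables in *every* hidden variable DAG in which that distribution is identified. The formula needs an instrument satisfying an observable rank condition. It does not need faithfulness, a causal order, or a list of mediators. For sets of treatments we give a graphical criterion for the formula, and prove that no functional covers a larger family of graphs. The formula has its own equality constraint, which generically holds if and only if the instrument is valid and the effect is identified. We also give a doubly robust estimator and test that are valid over all these graphs at once, without model selection.

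## 1 Introduction

The back-door and front-door formulas (Pearl, 1995) compute the same causal effect under different graphs. Both are instances of a theorem of Tian and Pearl (2002): the effect of a treatment on all other variables is identified exactly when the treatment has no bidirected path to any of its children. Knowing that this condition holds is not enough to compute anything. For a fixed ordering of $d$ post-treatment variables, $2^d$ maximal graphs satisfy it. They fit the same data and give different answers.

Bhattacharya and Nabi (2022) showed that an auxiliary *anchor* variable makes one of these graphs, the front-door graph, testable through a Verma constraint. They also considered anchors that are instruments. They asked whether front-door and instrumental variable (IV) methods can be combined into an estimator that tolerates a wrong identifying assumption, and whether the accompanying pre-test can be doubly robust.

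We answer these questions for all identifying graphs simultaneously, whenever the anchor is an instrument. Our contributions are as follows. (i) We give one formula that is valid in every graph satisfying the Tian–Pearl condition, or an extension of it to sets of treatments (Theorem 1). (ii) We prove that this family of graphs cannot be enlarged, whatever functional is used (Theorem 2). (iii) We show that one equality constraint tests both the instrument and identifiability. It is generically necessary and sufficient for any number of variables (Theorem 3 and Corollary 3.1). (iv) We construct a doubly robust estimator and test (Theorem 4), and bound the error of the formula when no identifying graph is correct (Theorem 5).

**Related work:** Entner et al. (2013) use an anchor to test an adjustment set, and Jaber et al. (2019) identify effects from a learned equivalence class. These methods assume faithfulness, which does not by itself give uniformly valid inference (Robins et al., 2003). Bhattacharya et al. (2022) and Guo and Nabi (2024) estimate effects in any one *known* Tian–Pearl graph. Guo et al. (2023) give a doubly robust test for the front-door graph.

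The work closest to our goal is on triangulation. Yang et al. (2024) test a causal null hypothesis when one of several listed models is correct; see also arXiv:2612.37937. Bhattacharya et al. (2026) average the estimands of listed models with weights based on model tests. Their average is approximately correct under faithfulness, with an error that depends on how well the wrong models are detected. De Bartolomeis et al. (2025) obtain doubly robust identification of adjustment sets from several environments. Our functional is exactly correct throughout the union of its models, including at unfaithful distributions. In exchange, all of these models share one instrument.

Two ingredients are known. For one treatment, identity (4) below says that the nested propensity score of Bhattacharya et al. (2022) and Bhattacharya and Nabi (2022) sums to one. For a binary treatment and instrument, formula (1) is the multiplicative structural mean model estimand (Robins, 1994; Hernán and Robins, 2006), applied to each cell of the joint distribution. To our knowledge, it has not been observed that the first fact turns the second into a graph-free identification formula.

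## 2 Problem Setup & Motivation

Let $A$ be smoking, $M$ hypertension, $Y$ heart disease, and $U$ an unmeasured cause of smoking. Suppose that $M\to Y$, and that each of $M$ and $Y$ is directly affected by either $A$ or $U$, but not both. There are four possible graphs.

| Graph | Parent of $M$ | Other parent of $Y$ | Correct analysis |
|---|---|---|---|
| (a) | $A$ | $A$ | no adjustment |
| (b) | $A$ | $U$ | front-door adjustment |
| (c) | $U$ | $A$ | back-door adjustment for $M$ |
| (d) | $U$ | $U$ | report no effect |

Each graph can generate any distribution $p(A,M,Y)$. Now add a binary instrument $Z\to A$. The Wald ratio does not settle the matter, since the effect can vary with $U$ in (b) and (c). Testing the four graphs and selecting one requires faithfulness and complicates inference.

Selection turns out to be unnecessary. Write $O=(M,Y)$ and $P_z(a,o)=p(a,o\mid z)$. In all four graphs, wherever the denominator is nonzero,

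$$
p(o\mid \mathrm{do}(1))=P_1(1,o)+P_1(0,o)\,\frac{P_1(1,o)-P_0(1,o)}{P_0(0,o)-P_1(0,o)}. \tag{1}
$$

The right side does not distinguish mediators from confounders. We will see that it remains correct for any number of variables.

In general, the observed variables are $V=\{Z\}\cup A\cup O$. The treatments $A=\{A_1,\dots,A_J\}$ take $k\ge2$ joint values, and the anchor $Z$ takes $\ell$ values, with $k$ and $\ell$ finite. The set $O$ contains all other recorded variables, including the outcome. Its state space is arbitrary unless stated otherwise. A known and possibly empty subset $X\subseteq O$ holds baseline covariates, with $p(z\mid x)>0$. Define

$$
q_a(o)=p(o\mid \mathrm{do}(a)),\qquad P_z(a,o)=\frac{p(z,a,o)}{p(z\mid x)}. \tag{2}
$$

Let $P(o)$ be the $\ell\times k$ matrix with entries $P_z(a,o)$. The target is $q_a$.

## 3 Causal Graphical Models

Let $\mathcal G$ be a DAG on $V$ and hidden variables $U$. As usual, we take the hidden variables to be independent and without parents (Evans, 2016). We write $v\leftrightarrow v'$ when two observed variables share a hidden parent. The *districts* of $C\subseteq V$ are its connected components under bidirected paths within $C$.

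A causal model for $\mathcal G$ specifies the law of $U$ and a bounded conditional density $f_v$ for each $v\in V$ given its parents. Following Tian and Pearl (2002), put

$$
Q[C]=\mathbb E_U\prod_{v\in C}f_v. \tag{3}
$$

Then $Q[V]$ is the observed density, and $Q[V\setminus A]$ is the density after intervening on $A$. Three properties are immediate from (3).

- **(Q1)** $Q[C]$ depends only on the values of $C$ and its observed parents.
- **(Q2)** If $N$ is a union of districts of $C$, then $Q[C]=Q[N]\,Q[C\setminus N]$.
- **(Q3)** If $v\in C$ has no child in $C$, then summing or integrating $Q[C]$ over $v$ gives $Q[C\setminus v]$.

We need one new notion. Write $A_i\Rightarrow A_j$ if there is a path

$$
A_i\to v_0\leftrightarrow v_1\leftrightarrow\cdots\leftrightarrow v_r=A_j,\qquad r\ge0,
$$

on which $v_0,\dots,v_{r-1}$ are not treatments. We allow $i=j$.

## 4 Identification and Testability Without the Graph

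We use the following assumptions.

- **(A1)** Every child and every bidirected neighbor of $Z$ is a treatment. The set $X$ contains the observed parents of $Z$ and no descendant of a treatment.
- **(A2)** The relation $\Rightarrow$ has no cycle. A loop $A_i\Rightarrow A_i$ counts as a cycle.
- **(A3)** $P(o)$ has rank $k$ for almost every $o$.

Assumption (A1) makes $Z$ an instrument given $X$. Assumption (A3) is a relevance condition on the observed distribution. For one treatment, (A2) is the Tian–Pearl condition. For several treatments it includes sequential randomization, where treatments have no hidden parents. It also includes longitudinal front-door graphs, where each child of a treatment is a later treatment or a mediator without hidden parents. The analyst need not know why (A2) holds.

**Theorem 1.** *Under (A1) and (A2), for every $z$ and every $o$ at which all $q_a(o)$ are positive,*

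$$
\sum_a\frac{P_z(a,o)}{q_a(o)}=1. \tag{4}
$$

*If (A3) also holds, then for almost every $o$ the system $P(o)\,u=\mathbf 1$ has a unique solution $u(o)$, and*

$$
p(o\mid \mathrm{do}(a))=1/u_a(o). \tag{5}
$$

All proofs are in the Appendix. The summands in (4) are nested propensity scores. Their usual expressions depend on the graph, but the fact that they sum to one does not. Since the instrument leaves $q_a$ unchanged, each of its levels supplies one linear equation for the $k$ numbers $1/q_a(o)$. When $k=\ell=2$, solving these equations gives (1).

**Corollary 1.1.** *Let $A$ be a single treatment, and assume (A1) and (A3).*

*(i) If $p(O\mid\mathrm{do}(a))$ is identified in the true graph, then it is given by (5).*

*(ii) Let $Y\in O$, and suppose every other variable in $O$ has a directed path to $Y$ that avoids $A$. If $p(Y\mid\mathrm{do}(a))$ is identified in the true graph, then it is the $Y$-margin of (5).*

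One might hope that another functional covers more graphs. Let $\mathcal G_0$ be the *null graph*, which consists of the edges $Z\to A_j$ and one hidden parent of all of $A\cup O$. It describes treatments that have no effect and are arbitrarily confounded. It satisfies (A1) and (A2).

**Theorem 2.** *Let each observed variable have finitely many states, at least two, and let $\ell\ge k$. Suppose $\mathcal G$ satisfies (A1), contains every edge $Z\to A_j$, and violates (A2). Then some strictly positive distribution satisfying (A3) is generated both by a model for $\mathcal G$ and by a model for $\mathcal G_0$, and the two models disagree about $q_a$ for every $a$.*

Thus, among graphs with such an instrument, those satisfying (A2) form the unique largest family that contains $\mathcal G_0$ and shares an identifying functional under (A3).

The number of instrument levels cannot be reduced either. If $\ell<k$, then for any positive $p(z,a)$ there is $h\ne0$ with $\sum_a p(a\mid z)h(a)=0$ for all $z$. Take $p(o\mid z,a)\propto1+h(a)g(o)$, where $g\neq0$ is small and sums to zero. This distribution fits a graph without confounding, in which the treatment has an effect. It also has $Z\perp O$, so it fits $\mathcal G_0$.

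We now turn to testability. For the rest of this section take $X=\emptyset$. Theorem 1 implies the following restriction on the observed distribution.

- **(C)** There are positive probability densities $q_a^*$ such that $\sum_aP_z(a,o)/q_a^*(o)=1$ for every $z$ and almost every $o$.

When $\ell=k$ and (A3) holds, the equality part of (C) says only that *the output of (5) integrates to one*. For a binary treatment this gives two scalar equations, however many variables are recorded. We show that they suffice.

Consider any causal system in which the treatments do not affect $Z$, and in which $q_{za}(o)=p(o\mid z,\mathrm{do}(a))$ is positive. We do not assume (A1) or (A2). Vary treatment assignment by placing a random fraction $\varepsilon_{za}$ of the units with $Z=z$ on treatment $a$, where $\sum_a\varepsilon_{za}\le1$. This leaves every $q_{za}$ unchanged and gives the observed distribution

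$$
P^\varepsilon_z(a,o)=\Big(1-\sum_b\varepsilon_{zb}\Big)P_z(a,o)+\varepsilon_{za}\,q_{za}(o). \tag{6}
$$

**Theorem 3.** *Suppose that $\ell=k$ and $O$ has finitely many states, or that $\ell>k$. Exactly one of the following holds.*

*(a) The densities $q_{za}=q_a$ do not depend on $z$, and $P^\varepsilon$ satisfies (4) for every $\varepsilon$, up to null sets of $o$. Hence (C) holds, and (5) is correct whenever (A3) holds.*

*(b) The values of $\varepsilon$ for which $P^\varepsilon$ satisfies (C) lie in the zero set of a nonzero polynomial.*

So a false pass requires a coincidence in treatment assignment. All other mechanisms may be arbitrary.

**Corollary 3.1.** *Let $A$ be a single treatment, let $\ell\ge k$, and let $\mathcal G$ be any graph containing $Z\to A$. Let each observed or hidden variable have finitely many states, at least two. For Lebesgue almost every choice of conditional probability tables, (A3) holds, and (C) holds if and only if $Z$ is adjacent only to $A$ and $A$ has no bidirected path to any of its children.*

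Bhattacharya and Nabi (2022, Section 6) give a sufficient test for the intersection of the IV and front-door models. It concerns four variables and assumes a known mediator and Verma faithfulness. Corollary 3.1 removes these restrictions and gives an equivalence.

## 5 Testing and Effect Estimation

Take $\ell=k$, fix a treatment value $a$, and let $\phi(O)$ be a bounded function. For any distribution with $P(o)$ invertible and $u_a(o)\ne0$, define

$$
\psi=\int\frac{\phi(o)}{u_a(o)}\,do .
$$

Under (A1)–(A3), $\psi=\mathbb E[\phi(O)\mid\mathrm{do}(a)]$.

**Primal and dual weights:** Define

$$
\omega_z(o)=\frac{[P(o)^{-1}]_{az}}{u_a(o)},\qquad w_b(o)=\frac{u_b(o)}{u_a(o)}.
$$

These satisfy $\sum_z\omega_z=1$ and $w_a=1$. The primal weights $\omega$ combine the instrument levels so that all treatment arms except $a$ cancel. The dual weights equal $q_a/q_b$ under (A1)–(A3). In the front-door graph they reduce to the dual inverse probability weights $p(M\mid a)/p(M\mid b)$ of Bhattacharya et al. (2022), but here they are found without knowing which variable is $M$.

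Neither set of weights changes when $P(o)$ is divided by $p(o)$. They can therefore be computed from $e_z(x)=p(z\mid x)$ and the classifier $p(z,a\mid o)$. No density estimate is needed. Put

$$
\xi=\phi(O)\,\omega_Z(O)\,w_A(O),\qquad m_z(x)=\mathbb E[\xi\mid z,x],\qquad
\Gamma=\frac{\xi-m_Z(X)}{e_Z(X)}+\sum_zm_z(X).
$$

Estimate $(\omega,w,e,m)$ on an independent sample, keeping $\sum_z\hat\omega_z=1$ and $\hat w_a=1$. Let $\hat\psi=\mathbb P_n\hat\Gamma$ be the mean of the estimated $\Gamma$ over $n$ i.i.d. observations. Cross-fitting can replace the independent sample (Chernozhukov et al., 2018). Write $r_\omega,r_w,r_e,r_m$ for the $L_2(p)$ errors of the four vector-valued estimates.

**Theorem 4.** *Suppose $\omega,w,m,1/e$ and their estimates are bounded by a fixed constant. Let $\bar m_z(x)=\mathbb E[\hat\xi\mid z,x]$. With the estimates held fixed,*

$$
\mathbb E\hat\Gamma-\psi=\mathbb E\!\left[\frac{\phi\,(\hat\omega_Z-\omega_Z)(\hat w_A-w_A)}{e_Z}\right]+\sum_z\mathbb E\!\left[\Big(\frac{e_z}{\hat e_z}-1\Big)(\bar m_z-\hat m_z)\right]. \tag{7}
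$$

*If all four errors are $o_p(1)$ and $r_\omega r_w+r_e(r_m+r_\omega+r_w)=o_p(n^{-1/2})$, then*

$$
\hat\psi-\psi=\mathbb P_n(\Gamma-\psi)+o_p(n^{-1/2}).
$$

*This expansion is uniform over any set of distributions on which the bounds and rates hold uniformly.*

In particular, when $e$ is known, $\hat\psi$ is unbiased if either set of weights is correct. Wald intervals are uniformly valid on any set as in the theorem on which $\mathrm{Var}(\Gamma)$ is bounded away from zero. Such a set may contain distributions from all the graphs of Theorem 1, including distributions at which these graphs cannot be told apart.

**The pre-test:** Run the same estimator with $\phi\equiv1$ for each $a$. Let $\hat\sigma_a$ be the sample standard deviation of $\hat\Gamma$. Reject if, for some $a$,

$$
\sqrt n\,|\hat\psi_a-1|>\Phi^{-1}\!\big(1-\alpha/(2k)\big)\max(\hat\sigma_a,c).
$$

The fixed constant $c>0$ protects against zero variance. Under the conditions of Theorem 4, this test has asymptotic level at most $\alpha$ and is consistent whenever some $\psi_a\ne1$.

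**The cost of not knowing the graph:** The next result shows that the variance of $\hat\psi$ cannot in general be improved.

**Lemma 1.** *Let $O$ have finitely many states, let $X=\emptyset$, and let $\ell=k$. Consider a positive distribution with $O\perp(Z,A)$ and with $p(a\mid z)$ invertible. Suppose an estimator of $\mathbb E[\phi(O)\mid\mathrm{do}(a)]$ is asymptotically linear there, and is regular both in the unconfounded model $p(z,a)p(o\mid a)$ and in the model of $\mathcal G_0$. Then its influence function is $\Gamma-\psi$.*

At these distributions, robustness to all our graphs costs no more variance than robustness to two of them.

## 6 Intersection With IV Models

Formula (5) also applies outside identifying graphs. Consider the general IV model with $Z\perp U$, treatment probabilities $p(a\mid z,u)$, and positive densities $K_a(o\mid u)=p(o\mid z,a,u)$. Here $q_a(o)=\mathbb EK_a(o\mid U)$. Suppose that

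$$
K_a(o\mid u)=\alpha(a,o)\,\beta(u,o). \tag{8}
$$

Then $P_z(a,o)/q_a(o)=\mathbb E[p(a\mid z,U)\beta(U,o)]/\mathbb E\beta(U,o)$, so (4) holds.

Condition (8) is the rectangle property of communication protocols (Bar-Yossef et al., 2004). It holds if each successive variable depends on its predecessors and on only one of $A$ and $U$. Which one may depend on the values of the predecessors, in which case the graph does not identify the effect. Condition (8) also survives any invertible recoding of $O$. The mediator can therefore be an unknown function of the recorded data.

When (8) fails, the error is a product of two violations. Let $A$ and $Z$ be binary, and let $\pi_z(u)=p(A=1\mid z,u)$ satisfy $\pi_0<\pi_1<1$. Write $\operatorname{osc}$ for supremum minus infimum, and define

$$
\Delta=\sup_o\operatorname*{osc}_u\log\frac{K_1(o\mid u)}{K_0(o\mid u)},\qquad
\Lambda=\operatorname*{osc}_u\log\frac{\pi_1(u)-\pi_0(u)}{1-\pi_1(u)}.
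$$

**Theorem 5.** *In this model (A3) holds. If $q_1^*$ denotes the right side of (1), then, with $0\cdot\infty=0$,*

$$
\int|q_1^*-q_1|\le p(A=0\mid Z=1)\,(1-e^{-\Lambda})(e^{\Delta}-1).
$$

*Moreover, order the variables in $O$ arbitrarily. Let $\delta_j$ and $\gamma_j$ be the largest changes in $\log p(o_j\mid o_{<j},a,u)$ obtained by changing $a$ alone and $u$ alone, respectively. Then $\Delta\le2\sum_j\min(\delta_j,\gamma_j)$.*

Each variable thus contributes only the smaller of its direct effect and its confounding. The case $\Lambda=0$ is the multiplicative IV model of Liu et al. (2025), with the treatment labels reversed. So the same estimate of $q_1$ is valid under a back-door graph, a front-door graph, or that IV model.

Finally, Bhattacharya and Nabi (2022) allow an edge $Z\to M$, which (A1) excludes. This edge can be accommodated if $p$ is positive, $M$ has no hidden parents, and we know a set $T$ that contains its parents and none of its descendants. Multiplying $p$ by $g(m)/p(m\mid t)$, for a fixed bounded positive density $g$, deletes the edges into $M$. If the resulting graph and distribution satisfy (A1)–(A3), then (5) gives their post-intervention density $\tilde q_a$. By (3),

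$$
p(z,o\mid\mathrm{do}(a))=p(z\mid x)\,\tilde q_a(o)\,p(m\mid t)/g(m).
$$

## 7 A Numerical Example

Return to the four graphs of Section 2. Let $Z$ and $U$ be independent fair bits, with $\pi_0(u)=0.1+0.6u$ and $\pi_1(u)=0.7+0.2u$. Let $p(M=1\mid s)=0.2+0.6s$ and $p(Y=1\mid m,t)=0.2+0.2m+0.1t+0.4mt$. Each of $s$ and $t$ is the value of $A$ or of $U$, according to the graph. The table gives population values of five estimands for the average causal effect. Correct values are in bold.

| Graph | Truth | Unadjusted | Adjusted for $M$ | Front-door | Wald | Formula (5) |
|---|---|---|---|---|---|---|
| (a) | 0.540 | **0.540** | 0.324 | 0.264 | **0.540** | **0.540** |
| (b) | 0.240 | 0.355 | 0.135 | **0.240** | 0.180 | **0.240** |
| (c) | 0.300 | 0.390 | **0.300** | 0.110 | 0.240 | **0.300** |
| (d) | 0 | 0.225 | 0.092 | 0.139 | **0** | **0** |

## 8 Conclusion

With a relevant instrument, knowing *that* the joint effect of a treatment is identified is enough to compute it. Whether it is identified can then be tested with the same formula. For several treatments, acyclicity of $\Rightarrow$ is the exact boundary.

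The results have three limits. First, they concern the joint law of the recorded variables, so recording a confounded child of the treatment can invalidate (5) even when the effect on $Y$ is identified. Second, the weights are large where $P(o)$ is nearly singular. Third, Theorem 3 is a generic statement. Inference is uniform when (A1) and (A2) are assumed, but passing the pre-test does not give a uniform guarantee without them.

## Appendix: Proofs

### Theorem 1

Let $W=O\cup\{Z\}$. By (A1), $\{Z\}$ is a district of $W$ and $Z$ has no child in $O$. Hence $Q[W]=Q[Z]\,Q[O]$, and $Q[O]$ does not depend on $z$. Summing over $z$ gives $Q[O]=q_a(o)$.

Let $R$ consist of $X$ and its observed ancestors. By (A1), $R\subseteq O$, and $R\cup\{Z\}$ contains all its observed ancestors. So $p(r,z)=Q[R]\,Q[Z]$, which gives $Q[Z]=p(z\mid x)$. Therefore

$$
P_z(a,o)/q_a(o)=Q[W\cup A]/Q[W].
$$

We prove by induction on $|S|$ that, for every $S\subseteq A$ and all values of the other treatments,

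$$
\sum_{a_S}Q[W\cup S]/Q[W]=1. \tag{9}
$$

The case $S=\emptyset$ is trivial. Otherwise, (A2) gives $T\in S$ such that $T\Rightarrow T'$ holds for no $T'\in S$. Let $N$ be the union of those districts of $W\cup S$ that contain a child of $T$.

The set $N$ contains no treatment. If it did, we could follow a bidirected path within $N$ from a child of $T$ to the first treatment $T'$ on the path, and obtain $T\Rightarrow T'$. Hence $N$ is a union of districts of each of $W$, $W\cup S$ and $W\cup(S\setminus T)$. By (Q2),

$$
\frac{Q[W\cup S]}{Q[W]}=\frac{Q[(W\cup S)\setminus N]}{Q[W\setminus N]}.
$$

The treatment $T$ has no child in $(W\cup S)\setminus N$. By (Q1), the denominator on the right does not depend on its value $t$. By (Q3) and (Q2),

$$
\sum_t\frac{Q[W\cup S]}{Q[W]}=\frac{Q[(W\cup(S\setminus T))\setminus N]}{Q[W\setminus N]}=\frac{Q[W\cup(S\setminus T)]}{Q[W]},
$$

where the last ratio may be evaluated at any $t$. The induction hypothesis gives (9), and $S=A$ gives (4).

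Treatment probabilities are at most one, so $P_z(a,o)\le q_a(o)$. If $P(o)$ has rank $k$, it has no zero column, and thus every $q_a(o)$ is positive. By (4), the vector $(1/q_a(o))_a$ solves $P(o)u=\mathbf 1$. Full column rank makes the solution unique. ∎

### Corollary 1.1

Tian and Pearl (2002) prove that $p(V\setminus A\mid\mathrm{do}(a))$ is identified if and only if $A$ has no bidirected path to a child. This is (A2). Under (A1) that density equals $p(z\mid x)q_a(o)$, so (i) follows from Theorem 1.

For (ii), let $Y^*$ be the set of ancestors of $Y$, including $Y$, after $A$ is deleted. The effect on $Y$ is identified if and only if $Q[D]$ is identified for every district $D$ of $Y^*$ (Huang and Valtorta, 2006; Shpitser and Pearl, 2006). Here $Y^*=O$, so $Q[O]$ is identified and (i) applies. ∎

### Theorem 2

*The paths.* Take a shortest cycle and label it $A_1\Rightarrow\cdots\Rightarrow A_m\Rightarrow A_1$, with indices modulo $m$. For each $i$ choose a shortest path

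$$
A_{i-1}\to v_{i,0}\leftrightarrow\cdots\leftrightarrow v_{i,r_i}=A_i
$$

witnessing $A_{i-1}\Rightarrow A_i$. By (A1), $Z$ is on none of these paths. Some $r_i$ is positive, because $\mathcal G$ has no directed cycle. Let $U_{i,j}$ be a hidden parent of $v_{i,j-1}$ and $v_{i,j}$.

The $U_{i,j}$ on one path are distinct, since otherwise the path could be shortened. Two paths $i\neq i'$ share no non-treatment vertex and no chosen hidden variable. Otherwise $A_{i-1}\Rightarrow A_{i'}$, which gives a shorter cycle.

*The model for $\mathcal G$.* Let the $U_{i,j}$ be independent uniform signs, and ignore all other hidden variables. For each observed $v$, let $g(v)$ equal $1$ at one state, $-1$ at another, and $0$ elsewhere. For $v=v_{i,j}$ put $s_v=U_{i,j}U_{i,j+1}$, with the conventions $U_{i,0}=g(a_{i-1})$ and $U_{i,r_i+1}=1$. Put $s_v=0$ for variables on no path. Define

$$
f_v=b_v+\epsilon\,g(v)\,s_v .
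$$

Here $b_v$ is uniform for $v\in O\cup\{Z\}$. For the treatments, choose positive distributions $b_j(a_j\mid z)$ such that the matrix $B_{za}=\prod_jb_j(a_j\mid z)$ has rank $k$. Since $\ell\ge k$, nearly deterministic choices will do. For small $\epsilon>0$, every $f_v$ is a positive conditional distribution.

Expand the product of the $f_v$ along path $i$. A term has nonzero mean over the signs only if it takes the $\epsilon$-part at every vertex or at none. Intervening on $A$ removes the last factor of each path. Hence $q_a(o)=1/n_O$, where $n_O$ is the number of states of $O$. Without intervention,

$$
P_z(a,o)=\frac1{n_O}\prod_{i\le m}\Big\{b_i(a_i\mid z)+c_i\,g(a_{i-1})g(a_i)\chi_i(o)\Big\}\prod_{j>m}b_j(a_j\mid z).
$$

Here $c_i>0$, $c_i=O(\epsilon)$, and $\chi_i=\prod_{j<r_i}g(v_{i,j})$. For small $\epsilon$, each $P(o)$ has rank $k$.

Now expand this product and sum over $a$. Consider a term that takes the second summand exactly for $i\in I$. If $I$ is a nonempty proper subset of the cycle, some $i\in I$ has $i+1\notin I$. Then $a_i$ appears only through $g(a_i)$, and the term sums to zero. The other two terms give

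$$
\sum_aP_z(a,o)=\frac{1+c\,\chi(o)}{n_O},\qquad c=2^m\prod_ic_i>0,\quad\chi=\prod_i\chi_i. \tag{10}
$$

The function $\chi$ is not constant, since some $r_i>0$. Thus $Z\perp O$, and $p(o)$ is not uniform.

*The model for $\mathcal G_0$.* Let the hidden variable consist of $O'\sim p(o)$ and, for each $z$, a draw $T_z\sim p(a\mid z,O')$. Draw $Z$ independently, and set $O=O'$ and $A=T_Z$. Since $Z\perp O$ under $p$, this reproduces $p$. In this model $q_a(o)=p(o)$, which is not uniform. ∎

### Theorem 3

We use polynomial identities, as in the genericity argument of Meek (1995). Call level $z$ *pure for $b$* when $\varepsilon_{zb}=1$. It suffices to prove (4) at $\varepsilon=0$, with $q_{za}$ free of $z$, because (6) then gives it for all $\varepsilon$. The alternatives (a) and (b) are clearly exclusive.

**Case $\ell>k$.** Condition (C) makes all $(k+1)\times(k+1)$ minors of $[P^\varepsilon(o)\mid\mathbf 1]$ vanish for almost every $o$. These minors are polynomials in $\varepsilon$ of degree at most $k$. If (b) fails, then finitely many values of $\varepsilon$ satisfying (C) determine every such polynomial. So, for almost every $o$, the minors vanish for all $\varepsilon$.

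Fix $z$. Choose $k$ other distinct levels $z_b$, and make $z_b$ pure for $b$. The corresponding minor gives

$$
\sum_bP^\varepsilon_z(b,o)/q_{z_bb}(o)=1.
$$

Making $z$ pure for $b$ gives $q_{zb}=q_{z_bb}$. The choice of $z_b\ne z$ was arbitrary, so $q_{zb}$ is free of $z$. Setting $\varepsilon_{zb}=0$ for every $b$ gives (4).

**Case $\ell=k$.** Let $D_o=\det P^\varepsilon(o)$, and let $N_{ao}$ be this determinant with column $a$ replaced by $\mathbf 1$. Any solution of $P^\varepsilon(o)u=\mathbf 1$ satisfies $N_{ao}=D_ou_a$. Hence (C) implies that the polynomials

$$
F_a=\prod_oN_{ao}-\sum_oD_o\prod_{o'\ne o}N_{ao'} \tag{11}
$$

vanish. If (b) fails, they vanish identically in $\varepsilon$. Then

$$
\sum_o1/u_a(o)=1 \tag{12}
$$

whenever all $P^\varepsilon(o)$ are invertible and all $u_a(o)$ are nonzero. Both conditions hold for small $s$ in the two choices below.

*Step 1: $q_{zb}$ is free of $z$.* Fix $z\ne z'$ and $a\ne b$. Make the levels other than $z$ pure for the distinct values other than $a$, with $z'$ pure for $b$. At level $z$ set $\varepsilon_{zb}=s$ and $\varepsilon_{za}=1-s$. With $\rho=q_{zb}/q_{z'b}$, solving the system gives

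$$
1/u_a=(1-s)\,q_{za}/(1-s\rho).
$$

By (12), $\sum_oq_{za}/(1-s\rho)=1/(1-s)$. Comparing coefficients of $s$ and $s^2$ gives $\sum_oq_{za}\rho=\sum_oq_{za}\rho^2=1$. Since $q_{za}$ is positive, $\rho\equiv1$.

*Step 2: moment identities.* Fix $z$, and put $x_b(o)=P_z(b,o)/q_b(o)$ and $\sigma=\sum_bx_b$. We must show $\sigma\equiv1$.

Fix $a$. At level $z$ set $\varepsilon_{za}=1-s$ and the other entries to zero. Match the remaining levels with the values $b\ne a$. At the level matched with $b$, put mass $t_b\in(\tfrac12,1)$ on $b$ and mass $1-t_b$ on $a$. In terms of $v_b=q_bu_b$, the system is

$$
t_bv_b+(1-t_b)v_a=1\quad(b\ne a),\qquad s\sum_bx_bv_b+(1-s)v_a=1.
$$

Eliminating the $v_b$ with $b\neq a$ gives

$$
\frac1{u_a}=q_a\left\{1+\frac{s(\sigma-1)}{1-\sum_{b\ne a}\eta_bx_b}\right\},\qquad\eta_b=s/t_b.
$$

By (12), the rational function $\sum_oq_a(\sigma-1)/(1-\sum_{b\ne a}\eta_bx_b)$ vanishes on an open set of $\eta$, and hence identically. Its Taylor coefficients at zero show that

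$$
\sum_oq_a(o)\,\{\sigma(o)-1\}\,h\big((x_b(o))_{b\ne a}\big)=0 \tag{13}
$$

for every monomial $h$. There are finitely many cells, so by interpolation (13) holds for every function $h$. It holds for each $a$.

*Step 3: $\sigma\equiv1$.* Suppose $E=\{o:\sigma(o)\ne1\}$ is nonempty. Fix $a$, and let $E^*$ be the set of cells at which $x_a$ attains its maximum $x^*$ over $E$.

Suppose $\sigma(o)<1$ for some $o\in E^*$. Apply (13) with $h$ the indicator of the point $(x_b(o))_{b\ne a}$. This gives a cell $o'$ with the same values of $x_b$ for $b\ne a$ and with $\sigma(o')>1$. Then $o'\in E$ and $x_a(o')>x^*$, which is impossible. So $\sigma>1$ on $E^*$.

Now apply (13) with an index $a'\ne a$, taking $h$ to be the indicator of $x_a=x^*$. This gives $\sum_{o\in E^*}q_{a'}(o)\{\sigma(o)-1\}=0$, a contradiction. ∎

### Corollary 3.1

Let $\theta$ denote the probability tables. Let $\theta^\varepsilon$ be obtained by replacing $f_A$ with $(1-\sum_b\varepsilon_{zb})f_A+\varepsilon_{za}$. Since $Z\to A$, this is a model for $\mathcal G$, and its observed distribution is (6).

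For positive $\theta$, making $k$ levels pure for distinct values gives rank $k$ in every cell. So (A3) fails only on the zero set of a nonzero polynomial in $\theta$. If the graphical condition holds, Theorem 1 gives (C) for every positive $\theta$.

Conversely, suppose (C) holds on a set of $\theta$ of positive measure. The minors used above when $\ell>k$, and the expressions (11) when $\ell=k$, are rational in $\theta$. Their denominators are products of the $p(z)$. They therefore vanish identically, and in particular at $\theta^\varepsilon$ for every positive $\theta$ and every $\varepsilon$. By the proof of Theorem 3, alternative (a) holds at every positive $\theta$.

If $Z$ were adjacent to some $v\in O$, we could choose positive tables in which only that connection is active and $Z$ and $v$ are dependent. Then $q_{za}$ would depend on $z$. So $Z$ is adjacent only to $A$.

If $A$ had a bidirected path to a child, the model in the proof of Theorem 2 would violate (4), by (10). That model can be given positive tables on the specified state spaces: split the states of each $U_{i,j}$ into two groups of probability one half. This is again a contradiction. ∎

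### Theorem 4

By definition, $Pw=\mathbf 1/u_a$. Also, $\omega^\top P$ has entry $1/u_a$ in position $a$ and zeros elsewhere. The normalizations of $\hat\omega$ and $\hat w$ then give

$$
\hat\omega^\top Pw=\omega^\top P\hat w=\omega^\top Pw=1/u_a.
$$

Therefore

$$
\hat\omega^\top P\hat w-1/u_a=(\hat\omega-\omega)^\top P(\hat w-w).
$$

Multiply by $\phi(o)$ and integrate. By (2), $\mathbb E[\hat\xi/e_Z]-\psi$ equals the first term of (7). Next, $\mathbb E[\hat\xi/e_Z]=\sum_z\mathbb E\bar m_z$, while

$$
\mathbb E\hat\Gamma=\sum_z\mathbb E\Big[\frac{e_z}{\hat e_z}(\bar m_z-\hat m_z)+\hat m_z\Big].
$$

Subtracting gives the second term. Taking the estimates to be the true functions shows that $\mathbb E\Gamma=\psi$.

Boundedness and Jensen's inequality give $\|\bar m-m\|\le C(r_\omega+r_w)$. By Cauchy–Schwarz, (7) is at most $C\{r_\omega r_w+r_e(r_m+r_\omega+r_w)\}$ in absolute value. Given the estimates, $(\mathbb P_n-\mathbb E)(\hat\Gamma-\Gamma)$ has mean zero and variance at most $C(r_\omega+r_w+r_e+r_m)^2/n$. The expansion follows from Chebyshev's inequality. The constants depend only on $k$ and the assumed bounds, which gives uniformity. ∎

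### Lemma 1

Call the distribution $p_0$. Near $p_0$, the target equals $\psi(p)$ in both models, by Theorem 1. Apply (7) under $p$, using the functions computed at $p_0$ as estimates. This gives $\psi(p)=\mathbb E_p\Gamma_{p_0}+O(\|p-p_0\|^2)$, so $\Gamma-\psi$ is a gradient in both models.

The influence function of a regular asymptotically linear estimator is also a gradient (Bickel et al., 1993). Its difference from $\Gamma-\psi$ is therefore orthogonal to both tangent spaces. It remains to show that these spaces span all functions with mean zero.

The first contains all mean-zero functions of $(Z,A)$ and all $s(A,O)$ with $\mathbb E[s\mid A]=0$. The model of $\mathcal G_0$ contains every distribution with $Z\perp O$, so the second contains all $g$ with $\mathbb E[g\mid Z,O]=0$.

Given $f$ with mean zero, put $g=f-\mathbb E[f\mid Z,A]$. For each $o$, solve

$$
\sum_ap_0(a\mid z)\,s(a,o)=\mathbb E[g\mid z,o].
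$$

Averaging over $p_0(o)$ and using invertibility gives $\mathbb E[s\mid A]=0$. Also $\mathbb E[g-s\mid Z,O]=0$. So $f=\mathbb E[f\mid Z,A]+s+(g-s)$ is the required decomposition. ∎

### Theorem 5

Fix $o$, and put $c_a=\mathbb E[(\pi_1-\pi_0)K_a(o\mid U)]>0$. Then $P_1(1,o)=P_0(1,o)+c_1$ and $P_0(0,o)=P_1(0,o)+c_0$. Hence $\det P(o)>0$, which is (A3).

Let $r=K_1/K_0$. Let $\lambda$ and $\nu$ be the probability measures whose densities, relative to the law of $U$, are proportional to $(\pi_1-\pi_0)K_0$ and $(1-\pi_1)K_0$. Then

$$
q_1^*=P_1(1,o)+P_1(0,o)\int r\,d\lambda,\qquad q_1=P_1(1,o)+P_1(0,o)\int r\,d\nu.
$$

If $\Lambda=0$, then $\lambda=\nu$ and the error is zero. In general, $d\lambda/d\nu$ has mean one under $\nu$, and its logarithm has oscillation $\Lambda$. It is therefore at least $e^{-\Lambda}$, so the total variation distance between $\lambda$ and $\nu$ is at most $1-e^{-\Lambda}$. Also $\sup r-\inf r\le(e^\Delta-1)\int r\,d\nu$. Hence

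$$
|q_1^*(o)-q_1(o)|\le(1-e^{-\Lambda})(e^\Delta-1)\,\mathbb E[(1-\pi_1)K_1(o\mid U)].
$$

Integrating over $o$ gives the first bound.

For the second, factor $K_a$ by the chain rule. Then $\log r(u)-\log r(u')$ is a sum over $j$ of double differences of $\log p(o_j\mid o_{<j},a,u)$ in $a$ and $u$. Differencing first in $a$ bounds the $j$th term by $2\delta_j$. Differencing first in $u$ bounds it by $2\gamma_j$. ∎
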